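# The Worst-Case Cost of Resisting Structural Re-identification

Claude

*Autonomous unpublished manuscript*

**Abstract** A data owner can resist structural re-identification by editing a network until every node shares its signature with at least $k-1$ others. We ask how many edge edits this takes, in the worst case, against the signatures $\mathcal H_i$ of Hay, Miklau, Jensen, Towsley and Li. Fix a depth $i\ge2$ and consider graphs with at most $m$ edges and maximum degree at most $\Delta$, where $\Delta$ and $m/k$ are large. We show that the cost has a sharp transition at $\Delta^{i-1}=\frac12\log_2(m/k)$. Below this point the cost is $k\cdot4^{(1+o(1))\Delta^{i-1}}$, however large the graph. Above it by any fixed factor, we determine the cost up to constants.

It follows that editing $o(m)$ edges suffices for all such graphs if and only if $\Delta^{i-2}\log\Delta=o(\log(m/k))$. The upper bounds come from a polynomial-time algorithm that also limits edge disclosure. The lower bounds hold even if the owner may add nodes for free.

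## 1 Introduction

Removing the names from a social network does not hide its members, because a person can be recognized by the pattern of connections around them. Hay et al. [9] measure this threat with a sequence of signatures. The signature $\mathcal H_1$ is a node's degree, $\mathcal H_2$ lists the degrees of its neighbors, and each further signature looks one step farther. In their experiments, the largest increase in risk comes between $\mathcal H_1$ and $\mathcal H_2$.

One defense is to insert and delete edges until no signature is rare. Liu and Terzi [11] do this for $\mathcal H_1$, and Hay et al. observe that the result may remain vulnerable to $\mathcal H_2$. We ask what it costs to finish the job: how many edits are needed against $\mathcal H_i$?

Experiments suggest that deeper knowledge is much more expensive to resist [4], but they cannot tell whether the expense is due to the algorithm or to the problem. Neither direction is immediate. An edit that hides one node changes the signatures of many others, so repairs can create new vulnerable nodes. For the same reason, a few well-chosen edits might merge many signatures at once.

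We make the following contributions. Throughout, $i\ge 2$ is fixed.

- **Cost Model** We define the worst-case cost of anonymity in terms of the number of edges $m$, the maximum degree $\Delta$ and the group size $k$ (Section 2).
- **Resistant Graphs** We construct graphs whose signatures form an error-correcting code, so that many nodes remain vulnerable after any small set of edits (Section 3).
- **Anonymization Algorithm** We give an algorithm that reduces the number of distinct signatures and then hides the rare ones (Section 4).
- **Matching Bounds** For large $\Delta$ and $m/k$, we locate a sharp transition in the cost. We find the cost up to a factor $1+o(1)$ in the exponent below the transition, and up to constants at any fixed factor above it (Section 5). For example, against $\mathcal H_2$ with $\Delta=(m/k)^\alpha$ and fixed $0<\alpha\le1/2$, the worst case requires $\Theta(\alpha\log(1/\alpha)\,m)$ edits.

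Section 6 reviews related work.

## 2 Modeling the adversary and the cost

### 2.1 Structural signatures

Graphs are finite, simple and undirected, and $\log$ has base 2. A node $x$ has neighbor set $\Gamma(x)$ and degree $d(x)$. Following [9], $\mathcal H_0$ is constant, and $\mathcal H_j(x)$ is the multiset $\{\mathcal H_{j-1}(z):z\in\Gamma(x)\}$. A *class* consists of all nodes with a given value of $\mathcal H_i$.

A signature of depth $j$ determines the signature of depth $j-1$ through a truncation map $\pi$. This map is constant at depth one and acts elementwise at greater depths. We write $\nu_j(G)$ for the number of distinct $\mathcal H_j$ signatures in $G$.

**Proposition 1** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$.*

1. *Deleting edges with no endpoint within distance $j-1$ of $x$ leaves $\mathcal H_j(x)$ unchanged.*
2. *If depth-$i$ signatures $\sigma(x)$ satisfy $\sigma(x)=\{\pi\sigma(z):z\in\Gamma(x)\}$ at every node, then $\sigma=\mathcal H_i$.*
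3. *We have $\nu_2(G)<4^\Delta$ and $\nu_i(G)<(\nu_2(G)+1)^{\Delta^{i-2}}$.*

*Proof* Part 1 follows by induction on $j$. For part 2, truncating the equation shows that the truncations of $\sigma$ satisfy the recursion defining $\mathcal H_1,\dots,\mathcal H_i$. For part 3, counting multisets gives $\nu_2\le\binom{2\Delta}{\Delta}$ and $\nu_{j+1}\le\binom{\nu_j+\Delta}{\Delta}<(\nu_j+1)^\Delta$. □

### 2.2 The cost of anonymity

**Definition 1 (Cost)** A graph is *$k$-anonymous under $\mathcal H_i$* if every class has at least $k$ nodes. An *edit* inserts or deletes one edge. Let $\mathrm{cost}_i(m,\Delta,k)$ be the least number of edits that suffices to achieve this condition for every graph with at least $k$ nodes, at most $m$ edges and maximum degree at most $\Delta$.

Deleting every edge shows that the cost is at most $m$.

*Example 1* The path on five nodes is 2-anonymous under $\mathcal H_1$. Under $\mathcal H_2$, its center is the only node with signature $\{2,2\}$. One edit closes the path into a cycle, which is 5-anonymous at every depth.

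Large classes do not by themselves protect edges. For distinct nodes in classes $X$ and $Y$, the *edge likelihood* [9] is the fraction of pairs $(u,w)\in X\times Y$ with $u\ne w$ that are adjacent. Our algorithm will keep it at most $1/k$.

## 3 Graphs that resist anonymization

Our plan is to give nodes hidden labels and encode the labels in the graph so redundantly that most of them survive editing. The labels are a device for the proof and are not published. We first encode them in $\mathcal H_2$, and then add one layer of nodes for each further level of depth.

In this section $\theta\le1/(3i)$ is a fixed power of two and $\gamma=(\theta^2/8)^{i-1}$. Constants, and the meaning of "large", may depend on $i$ and $\theta$.

### 3.1 Encoding labels in neighbors' degrees

**Definition 2 (Base)** An *$(N,D,Q,E)$-base* is a graph with at most $2ND$ edges and maximum degree at most $D$, together with:

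- a set $A$ of $N$ nodes carrying $Q$ labels, each used $N/Q$ times;
- a set $B$, disjoint from $A$, that contains all neighbors of nodes in $A$;
- a set $S$ of positive integers and a map $\chi$ from degrees to $S\cup\{0\}$, with $\chi(d)=0$ when $d\le1$ or $d>D$.

Given altered degrees $d':B\to\mathbb Z_{\ge0}$, the *profile* of $v\in A$ is the vector $y_v(s)=|\{u\in\Gamma(v):\chi(d'(u))=s\}|$, indexed by $s\in S$. We require the following. Whenever $d'$ and vectors $z_v$ satisfy
$$\sum_{u\in B}|d'(u)-d(u)|\le2E,\qquad\sum_{v\in A}\|z_v-y_v\|_1\le E/\gamma,\tag{1}$$
there is a set of at most $\gamma N$ nodes of $A$ outside which equal vectors $z_v$ imply equal labels.

We call $(R,\varepsilon)$ *attainable at degree $D$* if an $(N,D,Q,\varepsilon ND)$-base exists for all powers of two $N\ge D^2$ and $1\le Q\le\min(N,2^R)$. Informally, each node stores $R$ bits, which survive edits to an $\varepsilon$ fraction of the edges.

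By Proposition 1, a signature holds at most $2D$ bits. The first construction uses nearly all of them.

**Lemma 1 (High capacity)** *There is $c>0$ such that $(2(1-\theta)D,\ c/D)$ is attainable at every large degree $D$.*

*Proof* Let $S=\{2,\dots,D\}$, with $\chi(d)=d$ on $S$ and $\chi(d)=0$ elsewhere. There are $\binom{2D-1}{D}=4^D/D^{O(1)}$ vectors in $\mathbb Z_{\ge0}^S$ with sum at most $D$. For $0<\delta<1$, an $\ell_1$ ball of radius $r=\lfloor\delta D\rfloor$ contains at most $\binom{2D+r}{r}\le(3e/\delta)^{\delta D}$ of them. Fix $\delta$ so that this is at most $2^{\theta D}$. Greedy selection gives at least $2^{2(1-\theta)D}$ vectors at pairwise distance greater than $\delta D$. Use $Q$ of them as labels, and write $x_v$ for the label of $v$.

For each $s\in S$ and $1\le t\le D$, divide the nodes with $x_v(s)\ge t$ into groups of size $s$, the last possibly smaller. Join each group to a new node of $B$, and attach leaves to that node to bring its degree to $s$. Now $v$ has exactly $x_v(s)$ neighbors of degree $s$. There are at most $ND+D^3\le2ND$ edges.

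Suppose (1) holds. At most $2E$ degrees are altered, and each alteration moves at most $D$ profiles by at most 2. Therefore $\sum_v\|z_v-x_v\|_1\le4DE+E/\gamma\le5DE$. For $E=\gamma\delta N/10$, all but at most $\gamma N$ nodes have $\|z_v-x_v\|_1<\delta D/2$. For these nodes, $z_v$ determines $x_v$. □

### 3.2 Surviving more edits

With a larger budget, the owner can change every degree. We therefore space the degrees in $S$ farther apart. The owner can still move some nodes from one value in $S$ to another, and we limit the damage in two ways. Random wiring makes the damage act on most labels through nearly the same linear map. We also choose labels whose differences are spread over many coordinates, so that this map cannot merge them.

**Lemma 2 (High tolerance)** *Let $P$ and $D$ be positive integers such that $W=\min(P,D/P)$ is large. Then the following pair is attainable at degree $D$:*
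$$R=\frac{P\log(D/P)\log W}{120},\qquad\varepsilon=\frac{\gamma^2}{384P}.$$

*Proof* Let $J=\lfloor\log(D/P)\rfloor$ and
$$S=\{a2^t:P\le a<2P,\ 0\le t<J\},\qquad T=|S|=PJ.$$
Then $T\le D$ and $\sum_{s\in S}1/s\le2$. The intervals $|d-s|<s/(4P)$ are disjoint and lie inside $(1,D)$. Set $\chi=s$ on the interval around $s$, and $\chi=0$ elsewhere.

*Labels.* The Gilbert–Varshamov bound [12] gives a code in $\{0,1\}^S$ with at least $2^{T/6}$ words and minimum distance at least $T/4$. Let $h=\lceil(\log W)/10\rceil$. Each sequence $c_1,\dots,c_h$ of codewords defines a vector
$$x=\frac DT\sum_{r=1}^h3^{-r}c_r,$$
whose entries are at most $D/(2T)$.

Suppose two sequences first differ at index $r$, and let $w$ be the difference of their vectors. Every entry of $w$ has absolute value at most $\frac32\,3^{-r}D/T$. At least $T/4$ entries have absolute value at least $\frac12\,3^{-r}D/T$. Hence
$$\|w\|_1\ge3^{-h}D/8,\qquad\|w\|_\infty\le12\|w\|_1/T.\tag{2}$$
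There are at least $2^{Th/6}\ge2^R$ vectors. Use $Q$ of them as the labels $x_v$.

*Wiring.* Let $B$ be a disjoint union of sets $B_s$ of size $\lceil ND/(Ts)\rceil$, so that $|B|\le3ND/T$. Join $v\in A$ to $u\in B_s$ with probability $x_v(s)/|B_s|\le s/(2N)$, independently for all pairs. Expected degrees are at most $D/2$ in $A$ and at most $s/2$ in $B_s$.

For a coloring $c:B\to S\cup\{0\}$, let $y_v^c$ count the neighbors of $v$ of each color in $S$. For $s,s'\in S$, let $M_c(s,s')$ be the fraction of $B_s$ colored $s'$. The expectation of the row vector $y^c_v$ is $x_vM_c$. Put
$$\kappa=2\sqrt{T/D+3\ln(T+1)/T}=O(W^{-1/4}),$$
which is at most 1 for large $W$.

Fix $c$ and sign vectors $\xi_v\in\{\pm1\}^S$. The sum $\sum_v\langle\xi_v,y_v^c-x_vM_c\rangle$ is a sum of independent centered variables, one per possible edge. Each is bounded by 1, and their total variance is at most $ND/2$. By Bernstein's inequality, the sum exceeds $\kappa ND$ with probability at most $\exp(-\kappa^2ND/2)$.

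There are $2^{NT}(T+1)^{|B|}\le\exp(\kappa^2ND/4)$ choices of coloring and signs. So with probability greater than $1/2$,
$$\sum_v\|y_v^c-x_vM_c\|_1\le\kappa ND\quad\text{for every }c.\tag{3}$$

We next correct the degrees. Suppose $X$ has mean $\mu\le a/2$ and variance at most $\mu$. The inequality $(X-a)^+\le(X-\mu)^2/(4(a-\mu))$ gives $\mathbb E(X-a)^+\le1/4$. Thus, with probability at least $3/4$, the total excess of degrees over $D$ in $A$, and over $s$ in each $B_s$, is at most $N+|B|\le\kappa ND$.

Fix an outcome for which this and (3) both hold. Delete edges to remove the excess, and attach leaves so that every node of $B_s$ has degree exactly $s$. Now (3) holds with $2\kappa$ in place of $\kappa$. The number of edges is $\sum_ss|B_s|\le2ND$.

*Decoding.* Suppose (1) holds with $E=\varepsilon ND$. Take $c=\chi\circ d'$, $M=M_c$ and $\beta_s=1-M(s,s)$. Miscoloring a node of $B_s$ requires a degree change of at least $s/(4P)$, so
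$$\sum_s\beta_s\le\frac{8PET}{ND}\le\frac T{48}.$$
Row $s$ of $M$ is within $\ell_1$ distance $2\beta_s$ of the corresponding row of the identity. If $w$ is the difference of two distinct labels, (2) gives
$$\|wM-w\|_1\le2\|w\|_\infty\sum_s\beta_s\le\|w\|_1/2.$$
Hence $\|wM\|_1\ge3^{-h}D/16$. It follows that $z_v$ determines the label among the nodes with $\|z_v-x_vM\|_1<3^{-h}D/32$.

Since $\sum_v\|z_v-x_vM\|_1\le(2\kappa+1/P)ND$, at most $32\cdot3^h(2\kappa+1/P)N$ nodes fail this test. As $3^h\le3W^{0.16}$, this number is $O(W^{-0.09})N\le\gamma N$. □

### 3.3 Deeper signatures

A node can recover the labels of its neighbors by looking one step farther. Each additional level therefore multiplies the number of protected bits by almost $D$.

**Theorem 1 (Resistant graphs)** *Let $k\ge2$ and $L=\log(m/k)$. Suppose $(R,\varepsilon)$ is attainable at a large degree $D$, where $R$ is an integer, $\varepsilon\le\gamma^2$, and*
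$$R\ge\theta^{-1}\log(2D),\qquad3\theta^{-1}\log(2D)\le L\le R\big((1-\theta)^2D\big)^{i-2}.\tag{4}$$
*Then some graph with at least $k$ nodes, at most $m$ edges and maximum degree at most $(1+3i\theta)D$ has the following property. After the addition of any number of isolated nodes and any $\varepsilon m/12$ or fewer edits, $\Omega(m/D)$ nodes lie in classes of size less than $k$.*

*Proof* Let $N$ and $\mu$ be the largest powers of two with $6ND\le m$ and $\mu\le k/2$. Put $N_\ell=\theta^{\ell-2}N$, $Q=N_i/\mu$ and $E=\varepsilon ND\ge\varepsilon m/12$. By (4), $(2D)^{1/\theta}\le Q\le2^L$. In particular $N\ge D^2$ and $N_i\ge k$.

*Construction.* We build layers $A_2,\dots,A_i$. Layer $A_\ell$ has $N_\ell$ nodes and $Q_\ell$ equally frequent labels, where $Q_\ell$ is a power of two between $(2D)^{1/\theta}$ and $Q$. Start from an $(N,D,Q_2,E)$-base with $Q_2=\min(Q,2^R)$, and let $A_2=A$.

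Given $A_\ell$, let $q$ be the largest power of two with $qD\le Q_\ell$. Then $q>Q_\ell/(2D)\ge Q_\ell^{1-\theta}\ge D$. Identify $qD$ of the labels of $A_\ell$ with $\{1,\dots,D\}\times\mathbb F_q$.

Evaluate the polynomials over $\mathbb F_q$ of degree less than $r=\lceil(1-\theta)D\rceil$ at $D$ distinct points. This gives a Reed–Solomon code with $q^r$ words, any two of which agree in fewer than $(1-\theta)D$ positions. As labels for $A_{\ell+1}$, take an additive subgroup of the code that contains the constant words and has order
$$Q_{\ell+1}=\min(Q,q^r)\ge\min\big(Q,\ Q_\ell^{(1-\theta)^2D}\big).$$
By (4), $Q_i=Q$. So each label in the last layer is used $\mu$ times.

Join each node of $A_{\ell+1}$ with label $w$ to one node of $A_\ell$ with label $(a,w_a)$, for every position $a$. Distribute these edges as evenly as possible within each label. The subgroup contains the constants, so each of the $qD$ labels is requested $N_{\ell+1}/q$ times. A node of $A_\ell$ therefore receives at most $\lceil\theta Q_\ell/q\rceil\le2U$ edges, where $U=\lceil\theta D\rceil$.

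Finally, attach leaves so that every node of $A_\ell$ has degree exactly $D+2\ell U$. Call the result $G$. Its maximum degree is at most $(1+3i\theta)D\le2D$, and nodes outside the layers have degree at most $D$. It has at most $2ND+2D\sum_\ell N_\ell\le m$ edges.

*Recovering the layers.* Let $G'$ result from adding nodes and making at most $E$ edits. Let $d'$ be its degree function, and let $e(u)$ count the edits incident to $u$. Call $u$ *heavy* if $e(u)\ge U$ and *light* otherwise. There are at most $2E/U\le\gamma N/2$ heavy nodes.

If two light nodes have equal degrees in $G'$, their original degrees differ by less than $2U$. So if one of them lies in $A_\ell$, the other does too.

*Recovering the labels.* We claim that there are sets $Z_\ell\subseteq A_\ell$ with $|Z_\ell|\le(8/\theta)^{\ell-2}\gamma N$ such that, on $A_\ell\setminus Z_\ell$, equal $\mathcal H_\ell$ signatures in $G'$ imply equal labels.

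For $\ell=2$, let $z_v(s)$ count the neighbors $u$ of $v$ in $G'$ with $\chi(d'(u))=s$. This vector is determined by the signature of $v$. It differs from the profile $y_v$ for three reasons:

- edited pairs at $v$, which contribute at most $2E$ over all $v$;
- attached leaves whose degree has changed, which contribute at most $2E$;
- nodes of $A_3$ whose degree has fallen to at most $D$. These are heavy, and they contribute at most $2ED/U\le2E/\theta$.

The total is at most $6E/\theta\le E/\gamma$. Thus (1) holds, and the base supplies $Z_2$.

Given $Z_\ell$ and $v\in A_{\ell+1}$, let $f(v)$ be $e(v)$ plus the number of neighbors of $v$ in $G$ that are heavy or lie in $Z_\ell$. Then $\sum_vf(v)\le2D(\gamma N+|Z_\ell|)$. So $Z_{\ell+1}=\{v:f(v)\ge\theta D/2\}$ satisfies the size bound.

Call a neighbor of $v$ *intact* if it is adjacent to $v$ in both graphs, is light, and lies outside $Z_\ell$. In either graph, at most $f(v)$ neighbors of $v$ fail to be intact.

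Suppose $v,v'\in A_{\ell+1}\setminus Z_{\ell+1}$ have equal $\mathcal H_{\ell+1}$ signatures. Then a bijection between their neighbors in $G'$ preserves $\mathcal H_\ell$. More than $(1-\theta)D$ of the $D$ original neighbors of $v$ in $A_\ell$ are intact and are matched to intact neighbors of $v'$. Each such match preserves degree, hence layer, and hence label by induction. The labels of $v$ and $v'$ therefore agree in more than $(1-\theta)D$ positions, so they are equal. This proves the claim.

*Counting vulnerable nodes.* Let $F$ consist of $Z_i$ and the heavy nodes. Our choice of $\gamma$ gives $|F|\le N_i/4$. If a class meets $A_i\setminus F$, then all its nodes outside $F$ lie in $A_i$ and share a label. There are at most $k/2$ of these. If the class has size at least $k$, it therefore has at least as many nodes inside $F$ as outside. So at most $|F|$ nodes of $A_i\setminus F$ lie in such classes, and at least $N_i-2|F|\ge N_i/2$ lie in smaller ones. □

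## 4 Anonymization algorithm

The algorithm has two stages. The first reduces the number of distinct signatures. The second hides the rare signatures, at a cost proportional to the number of signatures that remain. Neither stage adds nodes.

### 4.1 Reducing the number of signatures

We round the degrees, and then round the number of neighbors of each degree. The roundings at the two ends of an edge must be compatible. For this we use Baranyai's rounding lemma [1]: a real matrix can be rounded so that every entry, row sum and column sum becomes its floor or its ceiling. A flow computation finds the rounding.

**Lemma 3 (Rounding)** *Let $G$ have at most $m$ edges and maximum degree at most $\Delta$. Let $P$ be a power of two with $1\le P\le\Delta$, and put*
$$W=\min(P,\Delta/P),\qquad R=P\log(8\Delta/P)\log(2+W).$$
*Then $R\ge\log(2\Delta)$, and at most $5m/P$ edits produce a graph with maximum degree at most $2\Delta$ and $\nu_2\le2^{O(R)}$.*

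*Proof* Let $S$ consist of the integers in $[1,2\Delta]$ of the form $a2^t$, where $1\le a<2P$ and $t\ge0$. Its size $T$ satisfies $\max(P,\log(2\Delta))\le T\le P\log(8\Delta/P)$. Isolated nodes play no part in what follows.

Give each node $v$ the target degree $s(v)=\min\{s\in S:s\ge d(v)\}\le(1+1/P)d(v)$. While two nonadjacent nodes are below their targets, join them. This takes at most $m/P$ edits. The nodes still below target form a clique, so there are at most $2\Delta$ of them. Call them *exceptional*.

Let $V_s$ be the set of nodes with target $s$, and let $x_v(r)$ count the neighbors of $v$ in $V_r$. Let $q_s$ be the largest power of two not exceeding $\max(1,s/(2PT))$. Then $q_s$ divides $s$, and $s/q_s\le\min(2\Delta,4PT)\le4WT$.

Round the matrix $(x_v(r)/q_s)$ whose rows are the nonexceptional nodes of $V_s$, and multiply the result by $q_s$. We obtain vectors $x'_v$ with sum $s$ whose entries are multiples of $q_s$. Each entry moves by at most $q_s-1\le s/(2PT)$, and each column sum moves by less than $\Delta$. Put $x'_v=x_v$ for exceptional nodes. Then $\sum_v\|x'_v-x_v\|_1\le2m/P$.

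For each pair $s,r\in S$, delete edges between $V_s$ and $V_r$ at nodes whose count exceeds its target in $x'$, until no count does. Then insert edges between the two sets as long as both endpoints are below the relevant targets. There are at most $2m/P$ deletions in all. There are no more insertions than deletions, because $x'_v$ and $x_v$ have equal sums.

For each pair $s,r$, at most $4\Delta$ nodes remain below target:

- If $s=r$, they form a clique.
- If $s\ne r$ and both sides have such nodes, the two sets are completely joined.
- If only one side has them, their total deficit is the difference between two rounded column sums. Before rounding, both sums counted the edges between $V_s$ and $V_r$, so the difference is less than $2\Delta$.

These nodes, the exceptional nodes and all their neighbors number $O(\Delta^4)=2^{O(T)}$. Every other node has its $\mathcal H_2$ signature specified by $x'_v$. The number of possible vectors is at most
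$$\sum_{s\in S}\binom{s/q_s+T}{T}\le T\big(e(1+4W)\big)^T=2^{O(R)}.\qquad□$$

### 4.2 Hiding rare signatures

Given a supply of isolated nodes, we can hide a vulnerable node by building $k$ copies of its neighborhood. The difficulty is to obtain the supply, since isolating a node may make its neighbors vulnerable. We first rewire the graph so that $k$ places look alike, and then make the same change in all of them.

Let $\Delta\ge2$, $b=\Delta^{i+1}$ and $K=kb\Delta^4$. A ball of radius $i$ has fewer than $b$ nodes. Call a signature *rare* if it occurs at least once but fewer than $k$ times.

**Lemma 4 (Freeing nodes)** *Let $G$ have maximum degree at most $\Delta$. Suppose $v$ is not isolated and every node within distance $i$ of $v$ lies in a class of size at least $K$. Then at most $3kb\Delta$ edits isolate at least $k$ more nodes. These edits increase no degree, introduce at most $b$ new signatures, and make no signature newly rare.*

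*Proof* Let $B$ be the ball of radius $i$ around $v$. For $u\in B$ and $1\le t\le k$, choose a *copy* $u_t$ in the class of $u$, so that all copies are at pairwise distance at least 4. Greedy selection succeeds, because each choice excludes fewer than $\Delta^4$ nodes. Fix bijections $\psi_{u,t}:\Gamma(u)\to\Gamma(u_t)$ that preserve $\mathcal H_{i-1}$.

For each edge $\{u,w\}$ inside $B$ and each $t$, replace the edges
$$\{u_t,\psi_{u,t}(w)\},\ \{w_t,\psi_{w,t}(u)\}\quad\text{by}\quad\{u_t,w_t\},\ \{\psi_{u,t}(w),\psi_{w,t}(u)\}.$$
By the spacing of the copies, the deleted edges are distinct, and the inserted edges are distinct and new. Each affected node exchanges a neighbor for one with the same original $\mathcal H_{i-1}$ signature. The neighbors of $u_t$ are now the copies $w_t$ for $w\in\Gamma(u)\cap B$, and the non-copies $\psi_{u,t}(w)$ for $w\in\Gamma(u)\setminus B$.

Now delete all edges at $v_1,\dots,v_k$. These edges join copies only. We have made at most $2kb\Delta+k\Delta$ edits.

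To find the new signatures, let $\mathcal H^-_j$ denote signatures in the graph obtained from the original $G$ by isolating $v$. By Proposition 1, $\mathcal H^-_{i-1}=\mathcal H_{i-1}$ at distance at least $i$ from $v$. Set $\sigma(u_t)=\mathcal H^-_i(u)$, and let $\sigma$ be the original $\mathcal H_i$ on non-copies.

The equation in part 2 of Proposition 1 holds at each copy, by the description of its neighbors above. It also holds at each non-copy. Indeed, if a non-copy is adjacent to $u_t$, then $u$ has a neighbor outside $B$. So $u$ is at distance exactly $i$ from $v$, and $\pi\sigma(u_t)$ is the original $\mathcal H_{i-1}$ signature of $u_t$.

Thus $\sigma$ gives the new signatures. Each signature on the copies occurs at least $k$ times. Each class that loses nodes retains at least $K-kb\ge k$ of them. □

**Theorem 2 (Repair)** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$, and let $\nu=\nu_i(G)$. In polynomial time we can find at most $k\nu\Delta^{4i+12}$ edits after which the graph has maximum degree at most $\Delta$ and is either edgeless or $k$-anonymous under $\mathcal H_i$.*

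*Proof* Try to apply Lemma 4 a total of $\nu b+1$ times. This takes at most $6k\nu b^2\Delta$ edits, and the number of signatures stays at most $3\nu b^2$.

Suppose that at some point no suitable $v$ exists. Then every nonisolated node is within distance $i$ of one of at most $3\nu b^2K$ nodes. So at most $\frac32k\nu b^4\Delta^5$ edges remain, and we delete them all.

Otherwise we obtain at least $k\nu b+k$ isolated nodes, and at most $\nu$ signatures are rare. For each rare signature, take a node $x$ that has it. On unused isolated nodes, build $k$ disjoint copies of the subgraph induced by the ball of radius $i$ around $x$. By Proposition 1, the copies of $x$ have the signature of $x$. Every signature in the new components occurs at least $k$ times, and at least $k$ isolated nodes remain. So the graph is $k$-anonymous.

In both cases there are at most $8k\nu b^4\Delta^5\le k\nu\Delta^{4i+12}$ edits. Each application of Lemma 4 isolates a new node, so the running time is polynomial. □

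## 5 The cost of anonymity

### 5.1 Matching bounds

The cost is governed by the ratio between the information in a signature and the information needed to single out a group of $k$ nodes. Define
$$L=\log\frac mk,\qquad\lambda=\frac{\Delta^{i-1}}{L}.$$
For $\lambda\ge1/2$, also define
$$\tau=\frac{\lambda\log(4\lambda)}{\Delta},\qquad g=\log\big(2+\min(\lambda,1/\tau)\big),\qquad\rho=\min(1,\tau g).$$
Note that $\rho\ge1/(2\Delta)$.

**Theorem 3 (Worst-case cost)** *Fix $i\ge2$ and $0<\eta<1$. Let $k\ge2$, and let $\Delta$ and $m/k$ be sufficiently large in terms of $i$ and $\eta$.*

1. *If $\lambda\le1/2$, then*
$$k\cdot4^{(1-\eta)\Delta^{i-1}}\le\mathrm{cost}_i(m,\Delta,k)\le k\cdot4^{(1+\eta)\Delta^{i-1}}.$$
2. *If $\lambda\ge1/2+\eta$, then $\mathrm{cost}_i(m,\Delta,k)=\Theta(\rho m)$, with constants depending only on $i$ and $\eta$.*

*The upper bounds are achieved in polynomial time, by outputs with maximum degree at most $2\Delta$ and all edge likelihoods at most $1/k$. The lower bounds hold even if nodes may be added for free.*

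*Proof* We begin with the upper bounds. We always apply Theorem 2 with group size $4k\Delta$. Its output is then edgeless, or has all edge likelihoods at most $2\Delta/(4k\Delta-1)\le1/k$. In either case it is $k$-anonymous.

For part 1, Proposition 1 gives $\nu_i\le4^{\Delta^{i-1}}$, and Theorem 2 gives the bound.

For part 2, let $C$ be a large constant. If $\rho\ge1/C$, delete every edge. Otherwise $\rho=\tau g$, and we apply Lemma 3 with the power of two $P$ satisfying $1/(2C\rho)<P\le1/(C\rho)$. This takes $O(\rho m)$ edits.

We have $P\le1/\tau$ and $1\le\Delta/P\le2C\rho\Delta\le2C(4\lambda)^3$. Hence $\log(8\Delta/P)=O(\log C)\log(4\lambda)$ and $\log(2+W)=O(\log C)\,g$. The quantity $R$ in Lemma 3 therefore satisfies
$$\Delta^{i-2}R=O\!\left(\frac{\log^2C}{C}\right)L.$$
By Proposition 1, the rounded graph has $\nu_i\le2^{O(\Delta^{i-2}R)}$. Also, any fixed power of $\Delta$ is at most $2^{O(R)}$. So for large $C$, Theorem 2 finishes with at most $k2^L/\Delta=m/\Delta\le2\rho m$ further edits.

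We turn to the lower bound in part 2. Choose $\theta$ in Section 3 so small that
$$\frac{2(1-\theta)^{2i-3}}{(1+3i\theta)^{i-1}}>\frac1{1/2+\eta}.\tag{5}$$
We may assume $L\ge3\theta^{-1}\log(2\Delta)$. If this fails, lower $\Delta$ to $\lfloor2^{\theta L/3-1}\rfloor$, which cannot increase the cost. For large $L$, the new parameters satisfy the hypotheses and have $\tau\ge\log(4\Delta/L)/L\ge\theta/4$. The lower bound for them is therefore already $\Omega(m)$.

Put $D=\lfloor\Delta/(1+3i\theta)\rfloor\ge\Delta/3$. By (5), the pair in Lemma 1, with $R$ rounded down, satisfies (4). Theorem 1 then gives cost $\Omega(m/\Delta)$. Let $C$ be a new large constant. We are done if $\rho\Delta\le144C^2$.

Otherwise use Lemma 2 with $P=\lceil C/\rho\rceil$. Then $D/P\ge\rho\Delta/(6C)\ge2\sqrt{\rho\Delta}$, so $W\ge C$. We claim that the resulting $R$ satisfies
$$R\ge\frac{C\Delta}{480\,i\,\lambda}=\frac{CL}{480\,i\,\Delta^{i-2}}.\tag{6}$$

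Suppose first that $\rho<1$. Then $\rho\Delta\ge\max(\lambda,1)$, so $D/P$ is at least both $\sqrt{4\lambda}$ and $\sqrt{2+\lambda}$. Since $\tau<1$, we also have $\rho\le\tau\log(2+1/\tau)\le6(2+1/\tau)^{-1/2}$, and so $P\ge\sqrt{2+1/\tau}$. Hence $\log W\ge g/2$ and $R\ge Cg\log(4\lambda)/(480\rho)$, which gives (6).

Suppose instead that $\rho=1$. Then $\tau\log(2+1/\tau)\ge1$, so $\tau\ge1/2$. Since $D/P\ge\sqrt\Delta$ and $4\lambda\le\Delta^{i-1}$,
$$\log(D/P)\ge\frac{\log(4\lambda)}{2i}=\frac{\tau\Delta}{2i\lambda}\ge\frac{\Delta}{4i\lambda}.$$
Again (6) follows.

In addition, $P\log(D/P)\ge\log D$, so $R\ge(\log D)(\log C)/120$. Together with (6), this shows that $\lfloor R\rfloor$ satisfies (4) when $C$ is large. Theorem 1 gives cost $\Omega(m/P)=\Omega(\rho m)$.

Finally, for the lower bound in part 1, let $m'=\lceil k\cdot4^{(1-\eta/2)\Delta^{i-1}}\rceil\le m$. For large $\Delta$, the ratio $\lambda$ associated with $m'$ is at least $1/2+\eta/4$. Part 2 and monotonicity in $m$ give cost $\Omega(m'/\Delta)$, which exceeds $k\cdot4^{(1-\eta)\Delta^{i-1}}$ for large $\Delta$. □

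### 5.2 When anonymity is cheap

**Corollary 1** *Fix $i\ge2$. Along any sequence with $k,\Delta\ge2$ and $m/k\to\infty$,*
$$\mathrm{cost}_i(m,\Delta,k)=o(m)\quad\text{if and only if}\quad\Delta^{i-2}\log\Delta=o(L).$$

*Proof* The right-hand condition says that $\lambda\log\Delta/\Delta\to0$. We may argue along subsequences. If $\Delta$ is bounded, the condition holds, and the cost is $O(k)$ by Theorem 2. So let $\Delta\to\infty$.

If $\lambda\le1$, the condition holds. Raising $\Delta$ to $\lceil L^{1/(i-1)}\rceil$ and applying Theorem 3 shows that the cost is $o(m)$.

If $\lambda>1$, Theorem 3 shows that the cost is $o(m)$ exactly when $\tau\to0$. Both $\tau$ and $\lambda\log\Delta/\Delta$ tend to zero when $\lambda\le\sqrt\Delta$. Both are at least 1 when $\lambda\ge\Delta$. In between, they differ by a bounded factor. □

**Corollary 2** *Let $k\ge2$ and let $m/k$ be large. If $\Delta=(m/k)^\alpha\ge L^2$ with $\alpha\le1/2$, then*
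$$\mathrm{cost}_2(m,\Delta,k)=\Theta\big(\alpha\log(1/\alpha)\,m\big),$$
*with absolute constants.*

*Proof* Here $\lambda=\Delta/L\ge\sqrt\Delta$, so $\tau=\log(4\lambda)/L=\Theta(\alpha)$. Also $1/\tau\le L\le\lambda$, so $g=\Theta(\log(1/\alpha))$. Apply Theorem 3. □

### 5.3 Discussion

The transition is abrupt. For fixed $\lambda<1/2$, the worst-case cost is a fraction $(m/k)^{2\lambda-1+o(1)}$ of $m$, which is polynomially small. For fixed $\lambda>1/2$, the fraction is $\Theta(L^{-1/(i-1)})$.

Up to a logarithmic factor, light editing removes one level of the adversary's knowledge. An exact $\mathcal H_i$ signature can carry about $2\Delta^{i-1}$ bits. After a small fixed fraction of the edges is edited, the amount that can be made to survive is of order $\Delta^{i-2}\log\Delta$.

This separates $\mathcal H_2$ from all deeper signatures. Against $\mathcal H_2$, anonymity is always cheap when $\Delta=(m/k)^{o(1)}$. Against $\mathcal H_3$, maximum degree of order $L/\log L$ can already force $\Omega(m)$ edits.

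These results have limits. They concern the worst case, and a particular network may be much cheaper to protect. We have not optimized the constants. Also, Definition 1 is a condition on class sizes in the published graph, as in [4, 11]. We make no claim about mechanisms that protect nodes only through uncertainty in the adversary's posterior, or that publish a generalized graph [9].

## 6 Related work

### 6.1 Network anonymization

The signatures, the use of class size to measure risk, and edge likelihood are due to Hay et al. [9]. Anonymization by editing has been studied for degrees [11], neighbors' degrees [14], induced neighborhoods [15] and automorphisms [16].

For degrees there is a detailed complexity theory. It includes a polynomial kernel in the maximum degree for edge insertion [8] and hardness results for deletion [2]. De Jong et al. [4] compare heuristics under four anonymity measures, and find the one based on vertex refinement the hardest to satisfy. We know of no earlier matching worst-case bounds for $\mathcal H_i$ at any depth $i\ge2$. Erdős and Rényi [5] asked an analogous extremal question about the number of edits needed to create one nontrivial automorphism.

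### 6.2 Refinement and coding

Stamm et al. [13] use edge switches that preserve refinement colors in order to sample networks. The switches in Lemma 4 are of the same kind. We use them to make several neighborhoods identical before altering them.

Forcing a partition to refine level by level with codes goes back to Gowers [7]. Garbe and Hladký [6] adapt this approach to approximately degree-regular partitions of dense graphs, and obtain tower-type bounds. Theorem 1 is related in spirit, but it works at a fixed depth and under a degree bound.

Condition (2) is an elementary analogue of the well-spread subspaces of Kashin [10], whose use in correcting errors over the reals is familiar from compressed sensing [3].

## 7 Conclusion

We have determined how the worst-case cost of resisting $\mathcal H_i$ depends on size, maximum degree and group size, for each fixed $i\ge2$ and large $\Delta$ and $m/k$. The bounds match up to constants at any fixed factor above the transition, and in the exponent below it. To this accuracy, also bounding edge likelihood by $1/k$ costs nothing extra.

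Our bounds do not determine the order of the cost when $\lambda$ tends to $1/2$ from above. It also remains open whether deletions alone achieve the same bounds.
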